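\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\e}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\En}{\mathrm{En}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Asymptotic Optimality of Reweighted $\ell_1$-Minimization for Every Amplitude Profile, under High-Order Restricted Isometry and Randomized ETH}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Reweighted $\ell_1$-minimization uses the magnitudes of a sparse signal to improve on standard $\ell_1$-minimization. We determine how much can be gained in this way. We consider $s$-sparse signals with a fixed profile of magnitudes, worst-case noise, and matrices with restricted isometry parameters $(k,\delta)$. Our results are sharp in the limit $k/s\to\infty$ with $s_0/s$ fixed, where $s_0=2(1-\delta)k$. In this limit the standard method is guaranteed to succeed only for $s<s_0$. We show that reweighting succeeds for $s_*<s_0$, where $s_*$ is the largest squared $\ell_1/\ell_2$ ratio of a tail of the signal, and we give an explicit error bound for its penalized form. Assuming the randomized Exponential Time Hypothesis (ETH), no polynomial-time algorithm has a better threshold, even if it knows the profile. Apart from finitely many values of $s_0/s$, none improves on both our error bound and the zero estimate.
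\end{abstract}

\section{Introduction}

The basic task of compressed sensing is to estimate a vector $x\in\R^d$ from $u=\Phi x+e$, where $\Phi$ is a known $m\times d$ matrix and $\|e\|_2\le\e$. The vector is assumed to be \emph{$s$-sparse}, that is, to have at most $s$ nonzero entries. We write $x_j$ for the vector that keeps the $j$ entries of $x$ of largest magnitude, and $x_T$ for the restriction of $x$ to a set $T$. Individual entries carry the index $i$. Finding the sparsest vector that fits the data is NP-hard~\cite{Nat}, and the usual substitute~\cite{CT,CRT} is
\begin{equation*}\tag{$L_1$}
\min_v\|v\|_1\quad\text{subject to}\quad\|\Phi v-u\|_2\le\e .
\end{equation*}
Its guarantees are stated in terms of the following property.

\begin{definition}
Let $k\le d$ and $0<\delta<1$. The matrix $\Phi$ has \emph{restricted isometry parameters} $(k,\delta)$ if $\big|\,\|\Phi v\|_2^2-\|v\|_2^2\,\big|\le\delta\|v\|_2^2$ whenever $v$ is $k$-sparse.
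\end{definition}

Cai and Zhang found the exact range of parameters in which $(L_1)$ works.

\begin{theorem}[$\ell_1$-minimization, from~\cite{CZ}]\label{cz}
Let $t\ge4/3$ and $\e=0$. If $\delta<\sqrt{1-1/t}$, then $(L_1)$ recovers every $s$-sparse vector for every matrix with parameters $(ts,\delta)$. If $\delta>\sqrt{1-1/t}$ and $s$ is large, it fails for some such matrix and vector.
\end{theorem}

With $k=ts$ the condition reads $s<(1-\delta^2)k$. For $\delta$ near $1$ this is essentially $s<s_0$, where
$$
s_0=2(1-\delta)k .
$$
Exact recovery by $(L_1)$ depends only on the support and the signs of $x$. The limit $s_0$ is therefore the same whatever the magnitudes of the entries are.

Reweighted $\ell_1$-minimization~\cite{CWB} does respond to magnitudes. Needell~\cite{Nee} proved that it improves the error bound then known for $(L_1)$, when $k=2s$, $\delta<\sqrt2-1$, and every nonzero entry exceeds a multiple of $\e$. That theorem applies to strong signals, in a range where $(L_1)$ already succeeds. It leaves open how the error depends on the magnitudes in general, how far beyond $s_0$ reweighting can go, and whether some other efficient method uses the magnitudes better.

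We answer these questions for restricted isometries of high order, meaning that $k/s\to\infty$ while $s_0/s$ stays fixed. Reweighting replaces the sparsity $s$ by
\begin{equation}\label{sstar}
s_*=s_*(x)=\max_{j:\;x_j\ne x}\ \frac{\|x-x_j\|_1^2}{\|x-x_j\|_2^2}.
\end{equation}
This number is smaller than $s$ unless the nonzero magnitudes are all equal, and it can be smaller by any factor. In the presence of noise, the error of the penalized form of the method is bounded by the largest solution of a scalar inequality. Assuming the randomized Exponential Time Hypothesis, we prove a lower bound of the same form for all polynomial-time algorithms, separately for each profile of magnitudes and each noise level. At the order $k=2s$ used in~\cite{Nee}, we locate the threshold for $\delta$ near $1$ up to an absolute constant.

\section{Reweighted $\ell_1$-minimization}

Given weights $w_i\ge0$, put $\|v\|_w=\sum_iw_i|v_i|$. Cand\`es, Wakin and Boyd~\cite{CWB} take $w_i$ proportional to $1/(|\hat x_i|+a)$, where $\hat x$ is the current estimate. They also suggest choosing the stability parameter $a$ from an order statistic of $\hat x$. We use these weights and a rule of this kind. The weighted problem may be posed in the constrained form of~\cite{CWB,Nee}, or in a penalized form that needs no knowledge of the noise.

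\bigskip
\noindent\textsc{Reweighted $\ell_1$-minimization}

\nopagebreak
\noindent\fbox{\parbox{0.96\linewidth}{
\textsc{Input:} $\Phi$, $u$, integers $s$ and $k$, a number $\eta$ with $(s/k)^{1/5}\le\eta\le1/2$, and for (C) a noise bound $\e$

\textsc{Output:} An estimate $\hat x$

\smallskip
Start from $\hat x=0$ and repeat the following two steps.

\smallskip
\emph{Reweight:} Let $\eta a$ be the $(s+\lceil\eta k\rceil)$-th largest magnitude in $\hat x$. Set $w_i=a/(|\hat x_i|+a)$, with $0/0=1$.

\smallskip
\emph{Solve:} Replace $\hat x$ by a solution of
\begin{align*}
&\text{(C)}\qquad \min_v\|v\|_w\ \text{ subject to }\ \|\Phi v-u\|_2\le\e,\qquad\text{or of}\\
&\text{(P)}\qquad \min_v\ \|\Phi v-u\|_2^2+\frac{(1+3\eta)^2}{k}\,\|v\|_w^2 .
\end{align*}
}}
\bigskip

We denote the iterates by $\hat x^{(0)}=0,\hat x^{(1)},\dots$. The first step is unweighted. Problem (P) is a convex quadratic program, so for rational data it can be solved in polynomial time.

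Several earlier results show that unequal or large magnitudes help. Khajehnejad, Xu, Avestimehr and Hassibi~\cite{KXAH} proved that a two-step variant raises the weak threshold of Gaussian matrices for certain amplitude distributions. Zhang~\cite{TZ} showed under sparse eigenvalue conditions that multi-stage relaxation removes the bias on large coefficients. Wang and Yin~\cite{WY} studied weights in $\{0,1\}$ for rapidly decaying signals, and Davenport and Wakin~\cite{DW} obtained weaker isometry requirements for greedy recovery of such signals.

Lower bounds against efficient algorithms are also known. Zhang, Wainwright and Jordan~\cite{ZWJ} and Gupte, Vafa and Vaikuntanathan~\cite{GVV} relate the hardness of sparse regression to restricted eigenvalues. Closest to our setting, Lin, Mirrokni and Woodruff~\cite{LMW} show under a small-set expansion hypothesis that the linear dependence on the restricted condition number in sparse least squares~\cite{AS} cannot be replaced by a smaller power. These lower bounds concern orders of magnitude, and they do not distinguish between profiles.

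\section{Main Results}

The magnitudes enter through one function, the largest $\ell_1$ mass that a part of $x$ with Euclidean norm $E$ can have:
\begin{equation}\label{Lam}
\Lambda_x(E)=\max\Big\{\sum_i\pi_i|x_i|\ :\ 0\le\pi_i\le1,\ \sum_i\pi_ix_i^2\le E^2\Big\}.
\end{equation}
This is a fractional knapsack problem, solved by taking the smallest entries first. Thus $\Lambda_x$, as a function of $E^2$, interpolates linearly between the points $(\|x-x_j\|_2^2,\|x-x_j\|_1)$, and it equals $\|x\|_1$ for $E\ge\|x\|_2$. On each linear piece $\Lambda_x(E)^2/E^2$ is convex in $E^2$, so for $x\neq0$
\begin{equation}\label{Lams}
\max_{E>0}\Lambda_x(E)^2/E^2=s_*\le s .
\end{equation}
For $\nu\ge0$ and $\varsigma>0$ we define the \emph{error function}
\begin{equation}\label{errf}
\cE(x,\nu,\varsigma)=\max\Big\{E\ge0\ :\ E^2\le\nu^2+\frac{\Lambda_x(E)^2}{\varsigma}\Big\}.
\end{equation}
Note that $\cE(x,0,\varsigma)=0$ exactly when $s_*<\varsigma$.

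Our first theorem is unconditional and holds in every dimension.

\begin{theorem}[Reweighted $\ell_1$]\label{upper}
Let $\Phi$ have restricted isometry parameters $(k,\delta)$, let $x\ne0$ be $s$-sparse, and let $u=\Phi x+e$ with $\|e\|_2\le\e$. Let $(s/k)^{1/5}\le\eta\le1/2$, and put $\bar\e=\e/\sqrt{1-\delta}$.

(a) If $\xi=27\eta s/s_0<1$, the iterates of the penalized form satisfy
$$
\limsup_{n\to\infty}\|x-\hat x^{(n)}\|_2\le\cE\Big(x,\ \frac{\bar\e}{\sqrt{1-\xi}},\ (1-\xi)s_0\Big).
$$

(b) If $\rho=(1+3\eta)(\sqrt{s_*}+\eta\sqrt s)(s_0^{-1/2}+k^{-1/2})<1$, the iterates of either form satisfy
$$
\|x-\hat x^{(n)}\|_2\le\rho^n\|x\|_2+\frac{2\bar\e}{1-\rho}.
$$
\end{theorem}

For the converse we need families of signals of growing size. A \emph{profile} is a vector $\varphi$ of $L$ positive rational numbers. Fix a profile, an integer $t\ge2$, and numbers $0<\delta<1$ and $\nu\ge0$. An \emph{instance of type} $(\varphi,t,\delta,\nu)$ consists of an integer $r$, a rational matrix $\Phi$ and a rational vector $u=\Phi x+e$, where
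\begin{itemize}
\item the nonzero entries of $x$ are the entries of $\varphi$, each repeated $r$ times, so that $s=Lr$;
\item $\Phi$ has restricted isometry parameters $(k,\delta)$ with $k=ts$;
\item $\|e\|_2\le\e=\nu\sqrt{(1-\delta)r}$.
\end{itemize}
For such a signal $\Lambda_x(\sqrt rE)=r\Lambda_\varphi(E)$, and hence $\cE(x,\sqrt r\nu,r\varsigma)=\sqrt r\,\cE(\varphi,\nu,\varsigma)$. An algorithm \emph{has error $C$} on a type if on each of its instances it returns, with probability at least $1/2$, a vector $\hat x$ with $\|x-\hat x\|_2\le C\sqrt r$. The algorithm may be tailored to the type, and $\hat x$ need not be sparse.

The \emph{randomized Exponential Time Hypothesis} says that for some $c>0$ no bounded-error randomized algorithm decides 3-SAT on $n$ variables in time $O(2^{cn})$.

\begin{theorem}[Lower bound for every profile]\label{lower}
Assume randomized ETH. If a randomized polynomial-time algorithm has error $C$ on the type $(\varphi,t,\delta,\nu)$, then
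$$
C\ge\min\Big\{\|\varphi\|_2,\ \cE\Big(\varphi,\ \nu,\ \frac{(2t+4)(1-\delta)}{\delta}L\Big)\Big\}.
$$
\end{theorem}

In terms of $x$, the last argument is $s_0$ multiplied by $(1+2/t)/\delta$. The two theorems therefore meet when $t$ is large and $\delta$ is near $1$. This is our main result.

\begin{theorem}[Asymptotic optimality]\label{main}
Assume randomized ETH. Fix a profile $\varphi$ and numbers $\nu\ge0$ and $\sigma>0$. For large $t$ put $\delta=1-\sigma/(2t)$, so that $s_0=\sigma s$. Let $\mathrm{Opt}(t)$ be the infimum of the errors of randomized polynomial-time algorithms on the type $(\varphi,t,\delta,\nu)$. Let $\mathrm{RW}(t)$ be the infimum of the errors of penalized reweighted $\ell_1$-minimization, over rational $\eta$ and fixed numbers of iterations. Then
$$
\limsup_{t\to\infty}\mathrm{RW}(t)\le\cE(\varphi,\nu,\sigma L),
$$
and, for all but at most $L$ values of $\sigma$,
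$$
\lim_{t\to\infty}\mathrm{Opt}(t)=\min\big\{\|\varphi\|_2,\ \cE(\varphi,\nu,\sigma L)\big\}.
$$
\end{theorem}

\noindent\textbf{Remarks.}

\textbf{1.} The number $\|\varphi\|_2$ is the error of the estimate $\hat x=0$. So in this limit, and away from the exceptional $\sigma$, reweighting attains the best polynomial-time error whenever any efficient method does better than returning zero.

\textbf{2.} Let $\nu=0$ and let $t$ be large. If $s_*<s_0$, then $\rho<1$ and both forms converge linearly to $x$. If $s_*>s_0$, then by Theorem~\ref{lower} no polynomial-time algorithm can guarantee a relative error below a positive constant. The obstacle is computational, since a search over all supports finds $x$ whenever $t\ge2$.

\textbf{3.} We actually prove that the error of the $n$-th penalized iterate is at most $E(n)$, where
\begin{equation}\label{rec}
E(0)=\|x\|_2,\qquad E(n+1)^2=\bar\e^2+\frac{(1+3\eta)^2}{s_0}\Big(\Lambda_x(E(n))+\eta\sqrt s\,E(n)\Big)^2 .
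\end{equation}
The plan of following the error through a scalar recursion is that of~\cite{Nee}. Here the whole function $\Lambda_x$ takes the place of the smallest magnitude.

\medskip
Theorem~\ref{upper} needs $k\ge32s$. With the zero-one weights of~\cite{WY}, the same quantity $s_*$ governs recovery at order $2s$, for every $\delta<1$.

\begin{theorem}[Order $2s$]\label{twos}
Let $\Phi$ have restricted isometry parameters $(2s,\delta)$, let $\|e\|_2\le\e$, and let $x\ne0$ be $s$-sparse with $s_*\le(1-\delta)s/32$. Iterate (C) with weight $0$ on the $s$ largest entries of the previous iterate and weight $1$ elsewhere. Then $\limsup_n\|x-\hat x^{(n)}\|_2\le\sqrt8\,\e/\sqrt{1-\delta}$.
\end{theorem}

In the other direction, Theorem~\ref{lower} with $t=2$ and $\nu=0$ shows that under randomized ETH every profile with $s_*\ge8(1-\delta)s/\delta$ is hard to recover.

\subsection{Proofs of the upper bounds}

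We begin with a consequence of restricted isometry. The averaging argument is that of Cai and Zhang~\cite{CZ}. We retain the negative term on the right side, because it yields the exact noise constant.

\begin{lemma}\label{rip}
Let $\Phi$ have parameters $(k,\delta)$, let $k'\ge1$ be an integer, and let $|U|\le k-k'$. Let $h\in\R^d$ and $l=\|h_{U^c}\|_1$. There is a restriction $h'$ of $h$ to a subset of $U^c$ such that $\|h'\|_2\le l/\sqrt{k'}$ and, for every real $\lambda$,
\begin{equation}\label{ripeq}
(1-\delta)\big(\|h-h'\|_2^2+\lambda^2\|h'\|_2^2\big)\le\|\Phi h-(1-\lambda)\Phi h'\|_2^2-\lambda^2\|\Phi h'\|_2^2+\frac{2\lambda^2l\,\|h'\|_1}{k'} .
\end{equation}
\end{lemma}

\begin{IEEEproof}
If $l=0$, take $h'=0$. Otherwise let $h'$ keep the entries of $h_{U^c}$ of magnitude at most $l/k'$. If $j$ entries of $h_{U^c}$ are larger, then $j<k'$ and $\|h'\|_1\le(k'-j)l/k'$.

By~\cite[Lemma 1.1]{CZ}, a vector $v$ with $\|v\|_\infty\le\theta$ and $\|v\|_1\le j'\theta$ is a convex combination of $j'$-sparse vectors that are supported in $\supp v$, have $\ell_1$-norm $\|v\|_1$, and have entries bounded by $\theta$. So $h'=\mathbb Ey$ for a random $(k'-j)$-sparse vector $y$ supported in $\supp h'$, with $\|y\|_2^2\le l\|h'\|_1/k'$. In particular $\|h'\|_2^2\le\mathbb E\|y\|_2^2\le l^2/k'$.

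The vector $h-h'+\lambda y$ is $k$-sparse, and its two parts have disjoint supports. Hence
$$
(1-\delta)\big(\|h-h'\|_2^2+\lambda^2\mathbb E\|y\|_2^2\big)\le\|\Phi(h-h'+\lambda h')\|_2^2+\lambda^2\big(\mathbb E\|\Phi y\|_2^2-\|\Phi h'\|_2^2\big).
$$
It remains to use $\|\Phi y\|_2^2\le2\|y\|_2^2$.
\end{IEEEproof}

The next lemma shows that the weighted norm charges for little more than the part of $x$ that the current estimate may have missed.

\begin{lemma}[The weights]\label{weights}
Let $x$ be $s$-sparse and $\|x-z\|_2\le E$. If $w$ is computed from $z$ as in the algorithm, then
$$
\|x\|_w\le\Lambda_x(E)+\eta\sqrt s\,E .
$$
\end{lemma}

\begin{IEEEproof}
Since $w_i\le1$, we may assume $E<\|x\|_2$. We claim that for all $\tau>0$ and all $i$,
\begin{equation}\label{pt}
w_i|x_i|\le\frac{(x_i-z_i)^2}{\tau}+\Big(|x_i|-\frac{x_i^2}{\tau}\Big)_++a .
\end{equation}
Suppose first that $|z_i|\le\tau$. We have $w_ix_i^2\le(x_i-z_i)^2+a|z_i|$. This is clear for $a=0$, and for $a>0$ it is the Cauchy--Schwarz inequality, as $1/w_i=1+|z_i|/a$. Writing $w_i|x_i|=w_ix_i^2/\tau+w_i(|x_i|-x_i^2/\tau)$ gives~\eqref{pt}. If $|z_i|>\tau$, we use $w_i|z_i|=a(1-w_i)$ to get
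$$
w_i|x_i|\le w_i|z_i|+\frac{w_i^2\tau}{4}+\frac{(x_i-z_i)^2}{\tau}\le a(1-w_i)\Big(1+\frac{w_i}4\Big)+\frac{(x_i-z_i)^2}{\tau},
$$
which again gives~\eqref{pt}.

Choose $\tau>0$ and $\pi\in[0,1]^d$ so that $\pi_i=1$ when $|x_i|<\tau$, $\pi_i=0$ when $|x_i|>\tau$, and $\sum\pi_ix_i^2=E^2$. Summing~\eqref{pt} over $\supp x$ yields
$$
\|x\|_w\le\frac{E^2}{\tau}+\sum_i\pi_i\Big(|x_i|-\frac{x_i^2}{\tau}\Big)+sa\le\Lambda_x(E)+sa .
$$
At least $\eta k$ entries of $z$ outside $\supp x$ have magnitude $\eta a$ or more. Thus $\eta a\le E/\sqrt{\eta k}$, and $s\le\eta^5k$ gives $sa\le\eta\sqrt sE$.
\end{IEEEproof}

\begin{lemma}[Single reweighted step]\label{step}
In the setting of Theorem~\ref{upper}, let $w$ be computed from any vector $z$. A solution $v$ of (P) satisfies
\begin{equation}\label{stepP}
\|x-v\|_2^2\le\bar\e^2+(1+3\eta)^2\|x\|_w^2/s_0 ,
\end{equation}
and a solution $v$ of (C) satisfies
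\begin{equation}\label{stepC}
\|x-v\|_2\le2\bar\e+(1+3\eta)(s_0^{-1/2}+k^{-1/2})\|x\|_w .
\end{equation}
\end{lemma}

\begin{IEEEproof}
Let $U$ consist of $\supp x$ and the positions of the $s+\lceil\eta k\rceil$ largest entries of $z$. Outside $U$ we have $w_i\ge1/(1+\eta)$. Put $k'=k-2s-\lceil\eta k\rceil$. Then $k'\ge(1-\eta-3\eta^5)k\ge(1-\frac{19}{16}\eta)k$, and expanding shows that for $\eta\le1/2$
\begin{equation}\label{gam}
\frac{(1+\eta)^2}{k'}\le\frac{(1+3\eta)^2}{k}=:\gamma .
\end{equation}
Both problems have solutions, since $\Phi$ is injective on vectors supported in $U$. Apply Lemma~\ref{rip} to $h=v-x$. As $h=v$ outside $U$, we have $l\le(1+\eta)\|v\|_w$ and $\|h'\|_1\le(1+\eta)\|h'\|_w$.

Consider (P), and let $\psi=u-\Phi v$. The optimality condition is $(\Phi^T\psi)_i=\gamma\|v\|_w\,w_i\,g_i$ for a subgradient $g$ of $\|\cdot\|_1$ at $v$. It gives
$$
\ip{\psi}{\Phi h'}=\gamma\|v\|_w\|h'\|_w,\qquad-\ip{\psi}{\Phi h}\le\gamma\|v\|_w(\|x\|_w-\|v\|_w)\le\frac\gamma4\|x\|_w^2 .
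$$
By~\eqref{gam} and the first relation,
$$
\frac{2l\|h'\|_1}{k'}\le2\ip{\psi}{\Phi h'}\le\|\psi\|_2^2+\|\Phi h'\|_2^2 .
$$
Insert this in~\eqref{ripeq} with $\lambda=1$. Since $e=\Phi h+\psi$, we obtain
$$
(1-\delta)\|h\|_2^2\le\|\Phi h\|_2^2+\|\psi\|_2^2=\|e\|_2^2-2\ip{\psi}{\Phi h}\le\e^2+\frac\gamma2\|x\|_w^2 ,
$$
which is~\eqref{stepP}.

Consider (C). Now $\|v\|_w\le\|x\|_w$ and $\|\Phi h\|_2\le2\e$. Let $R=l/\sqrt{2k'}$, take any $\theta>2\e$, and set $\lambda=(\theta+R)/(\theta+2R)\in(\frac12,1]$. Maximizing over the value of $\|\Phi h'\|_2$, we find that the right side of~\eqref{ripeq} is at most
$$
\frac{\lambda^2\theta^2}{2\lambda-1}+4\lambda^2R^2=\lambda^2(\theta^2+2\theta R+4R^2)\le(\theta+R)^2 .
$$
Letting $\theta\downarrow2\e$ gives $\|h\|_2\le(2\e+R)/\sqrt{1-\delta}+l/\sqrt{k'}$. By~\eqref{gam} we have $l/\sqrt{k'}\le\sqrt\gamma\,\|x\|_w$, and~\eqref{stepC} follows.
\end{IEEEproof}

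\begin{IEEEproof}[Proof of Theorem~\ref{upper}]
Lemma~\ref{weights} and~\eqref{stepP} show by induction that the penalized iterates obey the bounds~\eqref{rec}. By~\eqref{Lams},
$$
(1+3\eta)^2\big(\Lambda_x(E)+\eta\sqrt sE\big)^2\le\big(\Lambda_x(E)+\tfrac{11}2\eta\sqrt sE\big)^2\le\Lambda_x(E)^2+27\eta sE^2 .
$$
Hence $E(n+1)^2\le\bar\e^2+\Lambda_x(E(n))^2/s_0+\xi E(n)^2$. Since $\Lambda_x$ is bounded and $\xi<1$, the number $E_\infty=\limsup E(n)$ is finite. Since $\Lambda_x$ is continuous and nondecreasing,
\begin{equation}\label{limit}
(1-\xi)E_\infty^2\le\bar\e^2+\Lambda_x(E_\infty)^2/s_0 .
\end{equation}
This proves (a). For (b), note that~\eqref{stepP} implies~\eqref{stepC}. So for either form, Lemma~\ref{weights} and~\eqref{Lams} give $\|x-\hat x^{(n+1)}\|_2\le2\bar\e+\rho\|x-\hat x^{(n)}\|_2$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{twos}]
Let $z$ be an iterate with error $E$, and let $U$ index its $s$ largest entries. Put $T=\supp x\setminus U$ and $T'=U\setminus\supp x$. Then $|T|\le|T'|$, so $\|z_T\|_2\le\|z_{T'}\|_2$ and
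$$
\|x_T\|_2\le\|(x-z)_T\|_2+\|(x-z)_{T'}\|_2\le\sqrt2E .
$$
If $x+h$ is the next iterate, then $\|h_{U^c}\|_1\le2\|x_T\|_1\le2\sqrt{2s_*}E$. Lemma~\ref{rip} with $k'=s$ and $\lambda=1$ gives $(1-\delta)\|h\|_2^2\le4\e^2+16s_*E^2/s$. Thus $\|h\|_2^2\le4\e^2/(1-\delta)+E^2/2$, and the claim follows.
\end{IEEEproof}

\subsection{Hiding a sparse vector}

For the lower bound we construct a matrix $W$ that acts on sparse vectors like a rank-one matrix whose factors are hard to find. In this subsection and the next, $n$ is the number of clauses of a formula.

We use randomized ETH in the following form: \emph{no randomized algorithm with running time $2^{o(n)}$ finds, with probability $1/2$, the satisfying assignment of every uniquely satisfiable 3-CNF formula with $n$ clauses.} Indeed, the sparsification lemma~\cite{IPZ} writes a formula on $n'$ variables as a disjunction of $2^{cn'}$ formulas with $O_c(n')$ clauses, for any $c>0$. Such an algorithm would therefore solve Unique 3-SAT in time $2^{cn'}$ for every $c>0$, and by~\cite{CIKP} the same would then be true of 3-SAT.

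\begin{proposition}\label{gadget}
Fix $K\ge1$ and $0<\zeta<1$. There are a prime $p$ and a randomized algorithm with running time $2^{o(n)}$ with the following property. Given a uniquely satisfiable 3-CNF formula with $n$ clauses, it outputs an integer $\ell=\Theta(n/\log n)$ and a list of matrices, each with at most $p^{2\ell}$ rows and columns and with entries in $p^{-\ell}\{-1,p-1\}$. Put $q=(p^\ell-1)/(p-1)$. With probability $1-o(1)$, for some $W$ in the list there are zero-one vectors $\chi,\chi'$, each with $q$ ones, such that:

(a) $W\chi=\chi'-p^{-\ell}\one$, where $\one$ is the all-ones vector.

(b) For all $Kq$-sparse $f$ and $g$,
$$
(1-\zeta)\|f\|_2^2\le\|Wf\|_2^2\le\|f\|_2^2,\qquad\Big|\ip{g}{Wf}-\frac{\ip f\chi\ip g{\chi'}}{q}\Big|\le\zeta\|f\|_2\|g\|_2 .
$$

(c) From any rational pair $(f,g)\ne0$ with $\ip f\chi+\ip g{\chi'}\ge\zeta\sqrt q\,\|(f,g)\|_2$, the satisfying assignment can be found with probability $n^{-O(1)}$, in time polynomial in the sizes of $W$, $f$ and $g$.
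\end{proposition}

The matrix $W$ will be part of a Fourier transform. The vectors $\chi$ and $\chi'$ will come from a subspace and its annihilator, the familiar extremal case of the uncertainty principle~\cite{DS}. Encoding an assignment by the graph of a linear map with few inputs and many outputs is similar in spirit to Lin's reduction for the clique problem~\cite{Lin}.

Let $p\ge5$ be a fixed prime, to be chosen in terms of $K$ and $\zeta$. Let $\F=\F_p$ and let $n$ be large. Put
$$
b=6\Big\lfloor\frac{\log_pn}{48}\Big\rfloor,\qquad N=2\Big\lceil\frac{12n}{b^2}\Big\rceil,\qquad\ell=2Nb,\qquad D=\lceil2n^{1/3}\rceil .
$$
Note that $p^{2b}\le n^{1/4}$.

\medskip\noindent\emph{The equations.}
The unknown is an $Nb\times b$ matrix $M$ over $\F$, made by stacking $N$ skew-symmetric $b\times b$ blocks $M_i$. Its free entries are those above the diagonals of the blocks. The upper right quarter of a block splits into $b^2/12$ triples of entries, each lying in one column. Give each clause one triple in the first $N/2$ blocks and one in the last $N/2$ blocks. Every occurrence of a variable then has one entry in each half. We impose these equations:
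\begin{itemize}
\item $X^2=X$ for each entry $X$ that belongs to an occurrence, and $X=0$ for each other free entry;
\item for each clause, the cubic equation in its first triple that says the clause is satisfied;
\item for each variable, with its entries listed alternately from the two halves, equality of consecutive entries.
\end{itemize}
This system has $O(n)$ equations and a unique solution $M^*$, which encodes the satisfying assignment. Each equation is a sum of polynomials of degree at most $3$ in single columns of $M$. It involves at most two blocks, and only one column of each. Each block is involved in at most $2b^2$ equations.

\begin{lemma}\label{hash}
In randomized polynomial time one can choose a family $\cP$ of $O(bn^{2/3})$ homogeneous polynomials on $\F^{Nb}$, of degrees $1$, $2$ or $3$, such that with probability $1-o(1)$:

(i) every nonzero common zero of $\cP$ has more than $\sqrt n$ nonzero coordinates;

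(ii) every subspace of common zeros has dimension less than $D$;

(iii) if $M\ne M^*$ has skew-symmetric blocks and $P(M\alpha)=P(M^*\alpha)$ for all $P\in\cP$ and $\alpha\in\F^b$, then $M$ violates more than $\sqrt n$ equations.
\end{lemma}

\begin{IEEEproof}
Let $R=\lceil n^{2/3}\rceil$, and put $R$ independent uniformly random quadratic forms in $\cP$. A given nonzero vector is a zero of all of them with probability $p^{-R}$, and only $p^{O(\sqrt n\log n)}$ vectors have at most $\sqrt n$ nonzero coordinates. This gives (i). All the forms vanish on a given $D$-dimensional subspace with probability $p^{-RD(D+1)/2}\le p^{-nD}$. There are at most $p^{NbD}$ such subspaces and $Nb=o(n)$, which gives (ii).

Next form $R$ independent uniformly random linear combinations of the equations. Each is a constant plus a sum of $3b$ terms, every term being a homogeneous polynomial evaluated at one column of $M$. Add these polynomials to $\cP$. If $M$ is as in (iii), each combination has the same value at $M$ as at $M^*$, namely zero. So the nonzero vector of residuals of the equations at $M$ lies in the kernel of a random matrix with $R$ rows. By the count used for (i), with probability $1-o(1)$ all nonzero vectors in that kernel have more than $\sqrt n$ nonzero coordinates.
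\end{IEEEproof}

For each $P\in\cP$ we guess the homogeneous polynomial $\tilde P(\alpha)=P(M^*\alpha)$ in $b$ variables. There are $p^{O(b^4n^{2/3})}=2^{o(n)}$ possible guesses in all, and each gives one matrix of the list. From now on we assume that (i)--(iii) hold and that the guess is correct.

\medskip\noindent\emph{The set $A$.}
Write a point of $\F^{2\ell}$ as
$$
\alpha,\qquad\beta=(\beta_1,\dots,\beta_N),\qquad(\alpha'_1,\beta'_1),\dots,(\alpha'_N,\beta'_N),
$$
with $\alpha,\beta_i,\alpha_i',\beta_i'\in\F^b$, followed by $Nb-b$ padding coordinates. Let $\cV$ be the solution set of the homogeneous equations
\begin{equation}\label{variety}
\alpha\cdot\beta_i=0,\qquad\alpha_i'\cdot\beta_i'=0,\qquad\alpha\cdot\beta'_i+\alpha'_i\cdot\beta_i=0,\qquad P(\beta)=\tilde P(\alpha),
\end{equation}
for $1\le i\le N$ and $P\in\cP$. Let $A$ consist of the points of $\cV$ that pass the following tests.
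\begin{itemize}
\item[(T1)] For every $i$, if $\alpha_i'=0$ then $\beta_i'=0$.
\item[(T2)] Take any equation of the system for $M$. Suppose that for every block $i$ it involves, $\alpha'_i$ is a nonzero multiple $\lambda_i$ of the standard basis vector that selects the column used in that block. Then the equation holds when the vectors $\beta'_i/\lambda_i$ are substituted for these columns.
\end{itemize}
The set $A$ is closed under scalar multiplication and can be listed in time $2^{o(n)}$. Let $H(M)$ be the $\ell$-dimensional subspace given by $\beta=M\alpha$ and $\beta'_i=M_i\alpha'_i$ for all $i$. Then $H=H(M^*)$ lies in $A$.

\begin{lemma}\label{subspace}
Every subspace $V\subseteq\cV$ with $\dim V\ge\ell$ and $V\ne H$ satisfies $|V\cap A|\le o(1)|V|$, uniformly in $V$ as $n\to\infty$.
\end{lemma}

\begin{IEEEproof}
Delete the padding coordinates. This does not change the density of $A$ in $V$. It leaves a subspace, again called $V$, of dimension at least $b(N+1)$ and different from the image of $H$.

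Let $V_0$ be the projection of $V$ to the coordinates $(\alpha,\beta)$ and let $V_1$ be the kernel of that projection. Let $L_i\subseteq\F^{2b}$ be the projection of $V_1$ to $(\alpha_i',\beta_i')$, and let $L_i^\circ$ be its orthogonal space for the nondegenerate bilinear form $((a_1,b_1),(a_2,b_2))\mapsto a_1\cdot b_2+a_2\cdot b_1$. Apply the second and third equations of~\eqref{variety} to a point of $V$, to a point of $V_1$, and to their sum. We find that
\begin{equation}\label{orth}
(\alpha_i',\beta_i')\in L_i^\circ\quad\text{and}\quad(\alpha,\beta_i)\in L_i^\circ\qquad\text{at every point of }V .
\end{equation}
In particular $L_i\subseteq L_i^\circ$. So $\dim L_i\le b$, and $L_i^\circ=L_i$ when equality holds. Let $Z=\{\beta:(0,\beta)\in V_0\}$. It consists of common zeros of $\cP$, so $\dim Z<D$. Also $\dim V_0\le b+\dim Z$.

\emph{Case $Z=0$.} Since $\dim V\le\dim V_0+\sum\dim L_i$, the space $V_0$ and all the $L_i$ have dimension $b$. Thus $V_0$ is the graph of a matrix $M$. By~\eqref{variety} its blocks are skew-symmetric and $P(M\alpha)=\tilde P(\alpha)$. By~\eqref{orth}, $L_i$ is the graph of $M_i$ and $V$ lies in the image of $H(M)$. Comparing dimensions, $V$ equals that image, and so $M\ne M^*$.

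By (iii), $M$ violates more than $\sqrt n$ equations. We can select at least $\sqrt n/(4b^2)$ of them that involve disjoint sets of blocks. At a uniformly random point of $V$ the $\alpha'_i$ are independent and uniform. Each selected equation therefore causes (T2) to fail with probability at least $p^{-2b}\ge n^{-1/4}$, independently of the others. The density of $A$ is at most $\exp(-n^{1/4}/(4b^2))$.

\emph{Case $Z\ne0$.} Now $\dim V_1\ge Nb-D$. So at most $D$ of the $L_i$ have dimension less than $b$. Moreover $V_1$ has codimension at most $D$ in $\bigoplus L_i$, so $V_1$ and at most $D$ of the summands span $\bigoplus L_i$. Discard both sets of indices, and call the remaining set $I$. Then $V_1$ projects onto $\bigoplus_{i\in I}L_i$, and by~\eqref{orth} the projection of $V$ is the same. At a random point of $V$, the pairs $(\alpha'_i,\beta'_i)$ with $i\in I$ are thus independent and uniform in $L_i$.

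Fix a nonzero $\bar\beta\in Z$. By (i), $\bar\beta_i\ne0$ for at least $\sqrt n/b-2D$ indices $i\in I$. For these, $(0,\bar\beta_i)\in L_i$ by~\eqref{orth}. This value occurs with probability $p^{-b}\ge n^{-1/8}$ and violates (T1). The density of $A$ is at most $\exp(-n^{-1/8}(\sqrt n/b-2D))$.
\end{IEEEproof}

We now pass from subspaces to arbitrary sets. The \emph{additive energy} $\En(S)$ is the number of solutions of $v_1+v_2=v_3+v_4$ in $S$. It is at most $|S|^3$. We need two theorems about finite subsets of an abelian group, and it matters that their constants do not depend on the group.

The Balog--Szemer\'edi--Gowers theorem~\cite[Section 2.5]{TV} states that if $\En(S)\ge|S|^3/K_1$, then some $S'\subseteq S$ has $|S'|\ge|S|/K_2$ and $|S'+S'|\le K_2|S'|$, where $K_2$ depends only on $K_1$. The theorem of Green and Ruzsa~\cite[Theorem 1.1]{GR} states that such an $S'$ lies in a set
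\begin{equation}\label{prog}
\{v_0+g+j_1v_1+\dots+j_{d'}v_{d'}\ :\ g\in G,\ 0\le j_i<J_i\}
\end{equation}
of size at most $K_3|S'|$. Here $G$ is a subgroup, the displayed sums are all distinct, $d'\le K_3$, and $K_3\ge1$ depends only on $K_2$.

\begin{lemma}\label{energy}
Let $K_0\ge1$. If $p$ is large enough in terms of $K_0$, and $n$ is large enough, then every $S\subseteq A\setminus H$ with $|S|\le K_0p^\ell$ has $\En(S)\le p^{3\ell}/K_0$.
\end{lemma}

\begin{IEEEproof}
Suppose not. Then $|S|\ge p^\ell/K_0$ and $\En(S)\ge|S|^3/K_0^4$, so we obtain $S'$ and the set~\eqref{prog}, with constants depending only on $K_0$. Fix the values of those $j_i$ for which $J_i\le3K_3$. By averaging, we can do this so that $S'$ has density at least $1/K_3$ in the resulting slice $B$. We have $|B|\ge|S'|/(3K_3)^{K_3}$, which exceeds $p^{\ell-1}$ if $p$ is large.

The subgroup $G$ is a subspace, and $J_i\le p$ because the sums are distinct. So for $p>3K_3$ the slice $B$ is a one-to-one affine image of a product of subsets of $\F$, each with more than $3K_3$ elements. By the Schwartz--Zippel lemma, a nonzero polynomial of degree at most $3$ vanishes on less than a fraction $1/K_3$ of such a product. Hence the equations~\eqref{variety} hold on the affine hull of $B$. Being homogeneous, they hold on its nonzero multiples. These fill at least a fraction $1-1/p>3/p$ of the linear span $V$ of $B$, so the same lemma gives $V\subseteq\cV$.

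Now $\dim V\ge\ell$ because $|B|>p^{\ell-1}$, and $V\ne H$ because $V$ meets $S$. Also $|V|\le p^{K_3+1}|G|\le p^{K_3+1}|B|$. Thus $A$ has density at least $p^{-K_3-1}/K_3$ in $V$. For large $n$ this contradicts Lemma~\ref{subspace}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{gadget}]
By a line we mean a one-dimensional subspace of $\F^{2\ell}$. The rows of $W$ are indexed by all lines and its columns by the lines in $A$. For the lines spanned by $\omega$ and $v$, set
$$
W_{\omega,v}=\begin{cases}(p-1)p^{-\ell}&\text{if }\omega\cdot v=0,\\-p^{-\ell}&\text{otherwise.}\end{cases}
$$
Let $\chi$ indicate the lines in $H$, and let $\chi'$ indicate the lines in $H^\perp=\{\omega:\omega\cdot v=0\text{ for all }v\in H\}$. A vector $\omega$ is orthogonal to all $q$ lines of $H$ if $\omega\in H^\perp$, and to $(p^{\ell-1}-1)/(p-1)$ of them otherwise. This gives (a).

Let $\mathcal F$ be the unitary matrix with entries $p^{-\ell}\exp(2\pi\mathrm i\,\omega\cdot v/p)$. Let $\iota$ be the isometry that sends the basis vector of a line to $(p-1)^{-1/2}$ times the indicator of its nonzero points. Summing a character over these points shows that $\mathcal F\iota f$ equals $\iota Wf$ away from the origin. At the origin it equals $p^{-\ell}\sqrt{p-1}\ip\one f$. Therefore
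$$
\|Wf\|_2^2=\|f\|_2^2-(p-1)p^{-2\ell}\ip\one f^2 .
$$
So $W$ has norm at most $1$, and for $Kq$-sparse $f$ the subtracted term is at most $Kp^{-\ell}\|f\|_2^2$. This is the first part of (b).

For the second part, let $f$ and $g$ be $Kq$-sparse unit vectors. Write $f=f_0+f_1$ and $g=g_0+g_1$, where $f_0$ and $g_0$ are the restrictions to the lines of $H$ and of $H^\perp$. We treat three terms. First, directly from the entries of $W$,
$$
\ip{g_0}{Wf_0}=(1-p^{-\ell})\ip f\chi\ip g{\chi'}/q .
$$
Second, if $\omega\notin H^\perp$, the points of $\omega+H^\perp$ span $p^\ell$ different lines, and $Wf_0$ has the same value on all of them. That value is at most $p^{-\ell/2}$ in magnitude, so
$$
|\ip{g_1}{Wf_0}|\le\sqrt{Kq}\,p^{-\ell/2}\le\sqrt{K/(p-1)} .
$$
Third, let $S=\supp\iota f_1\subseteq A\setminus H$ and $T=\supp\iota g$. Both have at most $Kp^\ell$ elements, and $|\ip g{Wf_1}|$ is at most the norm of the submatrix $\mathcal F_{T,S}$. Put $\hat S(\omega)=\sum_{v\in S}\exp(2\pi\mathrm i\,\omega\cdot v/p)$, so that $\sum_\omega|\hat S(\omega)|^4=p^{2\ell}\En(S)$. Bounding the norm of $\mathcal F_{T,S}\mathcal F_{T,S}^*$ by its Frobenius norm and using Cauchy--Schwarz,
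$$
\|\mathcal F_{T,S}\|^4\le p^{-4\ell}\sum_{\omega,\omega'\in T}|\hat S(\omega-\omega')|^2\le p^{-3\ell}\sqrt{\En(T)\En(S)}\le\sqrt{K^3/K_0},
$$
where the last step is Lemma~\ref{energy} with some $K_0\ge K$. Choosing $K_0$, then $p$, and then $n$ large proves (b).

For (c), put $v=f+W^Tg$. Then $\|v\|_2\le\sqrt2\|(f,g)\|_2$. Since $\|p^{-\ell}\one\|_2\le1$, part (a) gives
$$
\ip v\chi\ge(\zeta\sqrt q-1)\|(f,g)\|_2\ge\tfrac\zeta2\sqrt q\,\|v\|_2
$$
for large $n$, and in particular $v\ne0$. Take $p\ge16/\zeta^2$. For any proper subspace of $\F^b$, at most $q/p$ lines of $H$ have their $\alpha$-coordinate in it, and they contribute at most $\frac\zeta4\sqrt q\|v\|_2$ to $\ip v\chi$. The other lines of $H$ therefore carry at least a fraction $\zeta^2/16$ of $\|v\|_2^2$. Sample $b$ lines independently, with probabilities proportional to the squared entries of $v$. With probability at least $(\zeta^2/16)^b=n^{-O(1)}$ they all lie in $H$ and have linearly independent $\alpha$-coordinates. The relations $\beta=M^*\alpha$ then determine $M^*$.
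\end{IEEEproof}

\subsection{Proofs of the lower bound and of optimality}

We split the signal into two parts. The part that attains the maximum in~\eqref{Lam} is hidden by means of $W$, and the rest is measured directly.

\begin{IEEEproof}[Proof of Theorem~\ref{lower}]
Let $E$ be the minimum in the statement, and suppose that a polynomial-time algorithm has error $C<E$.

\emph{Choice of the hidden part.} The number $E$ satisfies the inequality in~\eqref{errf}. This is so also when $E=\|\varphi\|_2$, because $\Lambda_\varphi$ is constant beyond that point. Take a maximizer $\pi$ in~\eqref{Lam}; it has $\sum\pi_i\varphi_i^2=E^2$. Replacing $2t+4$ by $2t+3$ makes the inequality strict, so we may perturb $\pi$ to a rational vector in $[0,1]^L$ with
\begin{equation}\label{strict}
C^2<\sum_i\pi_i\varphi_i^2<\nu^2+\frac{\delta\,(\sum_i\pi_i\varphi_i)^2}{(2t+3)(1-\delta)L}.
\end{equation}
Let $Q$ be a common denominator of the $\pi_i$, and let the vector $\phi$ contain $Q\pi_i$ copies of each $\varphi_i$. Apply Proposition~\ref{gadget} with $K=2QLt$ and a small constant $\zeta$ chosen below. Set $r=2Qq$, so that $s=Lr$ and $k=ts=Kq$. Define
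$$
y=(\phi\otimes\chi,\ \phi\otimes\chi'),\qquad y'=(\phi\otimes\chi,\ -\phi\otimes\chi').
$$
The vector $y$ contains $\pi_ir$ copies of each $\varphi_i$. With $\e^2=(1-\delta)\nu^2r$, the second inequality of~\eqref{strict} becomes
$$
1-\delta<\frac{\e^2}{\|y\|_2^2}+\delta\lambda_0,\qquad\text{where}\quad\lambda_0=\frac{\|y\|_1^2}{(2k+3s)\|y\|_2^2}.
$$
Neither $\lambda_0$ nor $\e^2/\|y\|_2^2$ depends on $p$ or $n$. So we can fix rational numbers $c_1,c_2\ge0$ with
\begin{equation}\label{cs}
c_1^2<\delta,\qquad c_2^2\le\min\{1-\delta,\ \e^2/\|y\|_2^2\},\qquad c_1^2\lambda_0+c_2^2>1-\delta .
\end{equation}

\emph{The measurements.} Let $\Pi=\phi\phi^T/\|\phi\|_2^2$. For $v=(v_1,v_2)$ in the same space as $y$, let $\Psi v$ consist of
$$
(\Pi\otimes W)v_1-v_2,\qquad((I-\Pi)\otimes I)v_1,\qquad\text{and $k+s$ copies of }\frac{\ip\one v}{k+s}.
$$
By Proposition~\ref{gadget}(a), $\Psi y$ consists of $-p^{-\ell}\phi\otimes\one$, zero, and copies of $2q\|\phi\|_1/(k+s)$. It can therefore be written down without knowing $\chi$ or $\chi'$. Let $z$ list the remaining $(1-\pi_i)r$ copies of each $\varphi_i$, and put
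$$
x=\begin{pmatrix}y\\z\end{pmatrix},\qquad\Phi=\begin{pmatrix}c_1\Psi&0\\c_2I&0\\0&I\end{pmatrix},\qquad u=\begin{pmatrix}c_1\Psi y\\0\\z\end{pmatrix}.
$$
These data are rational, $x$ has the required entries, and $\|u-\Phi x\|_2=c_2\|y\|_2\le\e$.

\emph{Restricted isometry.} For any $v=(v_1,v_2)$ define
\begin{equation}\label{contract}
f=(\phi^T\otimes I)v_1/\|\phi\|_2,\qquad g=(\phi^T\otimes I)v_2/\|\phi\|_2 .
\end{equation}
Then $\|(f,g)\|_2\le\|v\|_2$ and
$$
\|\Psi v\|_2^2=\|v\|_2^2+\big(\|Wf\|_2^2-\|f\|_2^2\big)-2\ip g{Wf}+\frac{\ip\one v^2}{k+s}.
$$
Let $\bar y$ and $\bar y'$ be the unit vectors along $y$ and $y'$. Their inner products with $v$ are $(\ip f\chi\pm\ip g{\chi'})/\sqrt{2q}$. If $v$ is $k$-sparse, so are $f$ and $g$. By Proposition~\ref{gadget}(b), $\|\Psi v\|_2^2$ then differs by at most $2\zeta\|v\|_2^2$ from
$$
\Gamma(v)=\|v\|_2^2-\ip v{\bar y}^2+\ip v{\bar y'}^2+\frac{\ip\one v^2}{k+s}.
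$$
We claim that $\lambda_0\|v\|_2^2\le\Gamma(v)\le2\|v\|_2^2$. Let $T=\supp v\cup\supp y$, so that $|T|\le k+s$. The vectors $\bar y'$ and $\one_T/\sqrt{k+s}$ are orthogonal and have norm at most $1$, which gives the upper bound. For the lower bound write $v=\theta\bar y+v^\perp$ with $v^\perp\perp\bar y$. Then $\Gamma(v)\ge\|v^\perp\|_2^2+\ip\one v^2/(k+s)$. Since $\bar y\ge0$ and $v^\perp$ is supported in $T$,
$$
|\theta|\,\|\bar y\|_1\le|\ip\one v|+\sqrt{k+s}\,\|v^\perp\|_2\le\sqrt{2(k+s)\Gamma(v)} .
$$
As $\|\bar y\|_1^2\le s$, we conclude that
$$
\|v\|_2^2=\theta^2+\|v^\perp\|_2^2\le\Big(\frac{2(k+s)}{\|\bar y\|_1^2}+1\Big)\Gamma(v)\le\frac{\Gamma(v)}{\lambda_0}.
$$
This proves the claim. For a $k$-sparse unit vector $v$, the number $c_1^2\|\Psi v\|_2^2+c_2^2$ thus lies between $c_1^2(\lambda_0-2\zeta)+c_2^2$ and $c_1^2(2+2\zeta)+c_2^2$. By~\eqref{cs}, both ends are in $[1-\delta,1+\delta]$ if $\zeta$ is small. Hence $(r,\Phi,u)$ is an instance of the given type.

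\emph{Solving the formula.} Run the algorithm on this instance, and let $v$ be the part of its output that estimates $y$. With probability at least $1/2$ we have $\|v-y\|_2\le C\sqrt r=c\|y\|_2$, where $c<1$ is a constant by~\eqref{strict}. Then
$$
\ip v{\bar y}\ge(1-c)\|y\|_2\ge\tfrac12(1-c)\|v\|_2 .
$$
If $\zeta\le(1-c)/2$, the pair~\eqref{contract}, multiplied by $\|\phi\|_2$ to make it rational, meets the hypothesis of Proposition~\ref{gadget}(c).

We carry this out for every matrix in the list, stop each run at its polynomial time bound, and check each assignment obtained. The instances have size $2^{O(n/\log n)}$. Repeating the whole procedure $n^{O(1)}$ times finds the satisfying assignment with probability at least $1/2$ in time $2^{o(n)}$. This contradicts randomized ETH.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{main}]
Choose rational $\eta\ge t^{-1/5}$ with $\eta\to0$, so that $\xi=27\eta/\sigma\to0$. The numbers $E(n)/\sqrt r$ given by~\eqref{rec} depend only on the type and on $\eta$. By~\eqref{limit}, $\mathrm{RW}(t)$ is therefore at most the largest $E$ with $(1-\xi)E^2\le\nu^2+\Lambda_\varphi(E)^2/(\sigma L)$. These values stay bounded as $\xi\to0$, and each of their limit points satisfies the inequality with $\xi=0$. This proves the first assertion.

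Let $E_*=\min\{\|\varphi\|_2,\cE(\varphi,\nu,\sigma L)\}$. A fixed number of iterations takes polynomial time, and so does returning zero. Hence $\limsup\mathrm{Opt}(t)\le E_*$.

For the reverse inequality we may assume $E_*>0$. Put
$$
F(E)=\nu^2+\Lambda_\varphi(E)^2/(\sigma L)-E^2 .
$$
Exclude those $\sigma$ for which $F$ vanishes at one of the $L$ breakpoints $\|\varphi-\varphi_j\|_2$, $0\le j<L$. Each breakpoint excludes at most one value. If $E_*=\|\varphi\|_2$, then $F(E_*)\ge0$, and so $F(E_*)>0$. Otherwise $F(E_*)=0$, so $E_*$ is not a breakpoint. Near $E_*$ the function $F$ is then convex in $E^2$. It is negative to the right of $E_*$, and hence positive just to the left.

In both cases there are $E\le E_*$, arbitrarily close to $E_*$, with $F(E)>0$. Since $(2t+4)(1-\delta)/\delta\to\sigma$, Theorem~\ref{lower} gives $\mathrm{Opt}(t)\ge E$ for all large $t$.
\end{IEEEproof}

\section{Examples and Convergence}

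We evaluate the limiting formulas for the two kinds of signal tested in~\cite{Nee}, and for a decaying profile.

\emph{Bernoulli signals.} If $x$ has $s$ entries of the same magnitude $\mu$, then $s_*=s$, and reweighting does not move the threshold. Here $\Lambda_x(E)=E^2/\mu$ for $E\le\|x\|_2$. When $\bar\e^2<\mu^2s(1-s/s_0)$, solving a quadratic gives
$$
\cE(x,\bar\e,s_0)^2=\frac{2\bar\e^2}{1+\sqrt{1-4\bar\e^2/(\mu^2s_0)}},
$$
and otherwise $\cE(x,\bar\e,s_0)\ge\|x\|_2$. The formula resembles the limiting bound of~\cite{Nee}, but the noise is compared with $\mu\sqrt{s_0}$ and not with $\mu$.

\emph{Gaussian signals.} If the nonzero entries are independent copies of a standard normal variable $g$, then $s_*/s$ tends to
$$
\max_{\tau>0}\ \frac{\big(\mathbb E\,|g|\,1_{\{|g|\le\tau\}}\big)^2}{\mathbb E\,g^2\,1_{\{|g|\le\tau\}}}\approx0.65 .
$$
In the high-order limit, reweighting is thus guaranteed to recover about $1.5$ times as many nonzero entries as $(L_1)$.

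\emph{Decaying signals.} The profile $(1,\frac12,\dots,2^{1-L})$ has $s_*\le3s/L$. The gain over $(L_1)$ is at least $L/3$, which is unbounded.

\medskip
The number of iterations does not grow with the dimension. For a fixed type and a fixed accuracy it is determined by the recursion~\eqref{rec}, which after scaling does not involve $r$, $m$ or $d$. When $\rho<1$ the error decreases geometrically until it reaches the noise term, and $\rho\to\sqrt{s_*/s_0}$ in the high-order limit.

The results have three limitations. The upper and lower bounds meet only as $k/s\to\infty$, and the rate $(s/k)^{1/5}$ in our proof is slow; at a fixed order such as $2s$ the exact threshold for a given profile remains open. The exact error is proved for the penalized form, while for the constrained form we obtain the sharp threshold with a larger noise constant. Finally, the lower bound concerns the worst matrix with given isometry parameters, and it says nothing about random matrices.

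\end{document}
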